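# The exact regularity of robust utility for unbounded claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the value of the robust utility problem with discounted entropic penalty depends on the claim. Jeanblanc, Matoussi and Ngoupeyou obtained one right derivative, between comparable plans. We prove that, for a bounded nonnegative discount rate and data with all exponential moments, the value is smooth along every line and belongs to the Beurling–Gevrey class of order two. We then show that this class is exact. If the discount rate is deterministic and positive and the filtration carries a Brownian motion, every function of the class that vanishes at the origin with its first derivative is the difference of the value functions of two claims with the same law. In such a model the small-ambiguity expansion may diverge, and it does not determine the value. The Gevrey bound remains optimal when the Brownian motion is replaced by a Poisson process.

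**Key words:** Robust utility, model uncertainty, quadratic-exponential BSDE, unbounded claim, Gevrey class, asymptotic expansion, timing of information, jump model.

## 1. Introduction

An agent who distrusts a reference probability may evaluate a claim under the least favourable model, after charging each model for its discounted relative entropy. This criterion was developed by Anderson, Hansen and Sargent [1], and Skiadas [17] identified it with a recursive utility. Bordigoni, Matoussi and Schweizer [5] described its value by a quadratic backward stochastic differential equation (BSDE), for claims with all exponential moments. Jeanblanc, Matoussi and Ngoupeyou [11] added jumps, and Kaakaï, Matoussi and Tamtalini [12] treated other penalties.

The maximum principle of [11] rests on a regularity result, [11, Theorem 4]. It gives one right derivative of the value along the segment joining two comparable plans, when the cumulative jump intensities are bounded. We ask how much regularity the value really has. The question matters for perturbation methods in robust control (see for instance [2]), because expanding in the size of the claim is the same as expanding in the degree of ambiguity aversion.

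For quadratic BSDEs with bounded terminal values, first derivatives were obtained by Ankirchner, Imkeller and dos Reis [3], by Imkeller, Réveillac and Richter [10] and, with jumps, by Fujii and Takahashi [7]. Second derivatives were obtained by Imkeller and dos Reis [9]. Kramkov and Pulido [13] gave convergent power series for purely quadratic drivers and terminal values that are small in BMO. Without discounting, the value is a cumulant generating function up to sign, and exponential moments suffice for analyticity; see Friz, Gatheral and Radoičić [6] for the corresponding expansions. These results suggest that the value should be analytic in the setting of [11] as well. We show that it is not, and we determine its regularity exactly.

Let $v_\eta(\theta)$ be the value of the terminal claim $\theta\eta$, where $\eta$ has all exponential moments. Let $\mathcal E$ be the class of smooth functions $f$ on $\mathbb R$ such that $(|f^{(n)}|/n!^2)^{1/n}\to0$ locally uniformly. We first prove that the value belongs to $\mathcal E$ along every line of data, in any filtration and for any bounded nonnegative discount rate (Theorem 1). Our main result is the converse (Theorem 2). If the rate is deterministic and positive and the filtration carries a Brownian motion, then
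$$\{v_\eta-v_{\eta'}:\ \eta,\eta'\text{ have the same law}\}=\{f\in\mathcal E:\ f(0)=f'(0)=0\}.$$
Without discounting, the left-hand side is $\{0\}$. In the same model, no tail condition short of boundedness restores analyticity (Theorem 3). With a Poisson process in place of the Brownian motion, the growth rate of the derivatives is still optimal (Theorem 4). All these results concern the minimization over models for a given claim, before any maximization over plans.

That claims of equal law can have different values is the preference for early resolution of Kreps and Porteus [14], studied under ambiguity by Strzalecki [18]. The mechanism that destroys analyticity resembles the one found by Griffiths [8] in random ferromagnets: on rare events, a conditional Laplace transform has zeros close to the real axis.

Section 2 fixes the model and Section 3 proves the regularity. Section 4 contains the converse and its consequences, and Section 5 treats the Poisson case. An approximation result used in Section 4 is proved in Section 6.

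## 2. The Model and the Value Function

We work on $(\Omega,\mathcal G_T,\mathbb G,\mathbb P)$ with a finite horizon $T$.

**Assumption A1.** The filtration $\mathbb G=(\mathcal G_t)$ satisfies the usual conditions and $\mathcal G_0$ is trivial. The discount rate $\delta$ is progressively measurable, and $0\le\delta\le\bar\delta$ for a constant $\bar\delta$.

This assumption is in force throughout. We put $a=\bar\delta T$ and $S_t=\exp(-\int_0^t\delta_sds)$.

**Definition 1.** $L^{\exp}$ consists of the random variables $X$ with $\mathbb Ee^{\gamma|X|}<\infty$ for every $\gamma>0$. The space of data $\mathcal X$ consists of the pairs $x=(U,\xi)$, with $U$ a progressively measurable process and $\xi$ a random variable, such that
$$|x|:=|\xi|+\int_0^T|U_t|\,dt\in L^{\exp}.$$

### 2.1 The robust minimization problem

For $\mathbb Q\ll\mathbb P$ with finite relative entropy and density process $Z^{\mathbb Q}$, let
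$$\Gamma(x,\mathbb Q)=\mathbb E^{\mathbb Q}\Big[\int_0^TS_tU_tdt+S_T\xi\Big]+\mathbb E^{\mathbb Q}\Big[\int_0^T\delta_tS_t\ln Z_t^{\mathbb Q}dt+S_T\ln Z^{\mathbb Q}_T\Big].$$
We set $F(x)=\inf_{\mathbb Q}\Gamma(x,\mathbb Q)$ and $v_\eta(\theta)=F(0,\theta\eta)$. If the penalty has weight $\beta>0$, the robust utility of $\eta$ is $\beta v_\eta(1/\beta)$.

**Definition 2.** A *solution* for $x$ is an adapted càdlàg process $Y$ with $\sup_t|Y_t|\in L^{\exp}$ and $Y_T=\xi$, such that the following process is a martingale:
$$Z_t=\exp\Big(Y_0-Y_t+\int_0^t(\delta_sY_s-U_s)ds\Big).\tag{1}$$

This is the recursive form of the BSDE given in [11, Proposition 2]. The next proposition is essentially known from [5, 11], and its a priori bound is of the type used in [4]. We include a proof that works in any filtration. It uses the truncation
$$x^K=\big(U\,1_{\{\int_0^\cdot|U_s|ds\le K\}},\ \xi1_{\{|\xi|\le K\}}\big),$$
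which satisfies $|x^K|\le\min(|x|,2K)$ and $|x-x^K|\le|x|1_{\{|x|>K\}}$.

**Proposition 1.** *Each $x\in\mathcal X$ has a unique solution $Y$. The measure $\mathbb Q^x=Z_T\cdot\mathbb P$ minimizes $\Gamma(x,\cdot)$, one has $F(x)=Y_0$, and*
$$|Y_t|\le\ln\mathbb E[e^{|x|}\mid\mathcal G_t].\tag{2}$$
*If $Y'$ is the solution for $x'$, then $Y'-Y$ is the solution for $x'-x$ under $\mathbb Q^x$. For every nonnegative $\Theta\in L^{\exp}$ there is a random variable $\Lambda$ with all moments such that, whenever $|x|\le\Theta$,*
$$|Y'_t-Y_t|\le\mathbb E\big[\Lambda(e^{|x'-x|}-1)\mid\mathcal G_t\big].\tag{3}$$

**Proof.** *Step 1: estimates.* Let $Y$ be a solution and $\tau=\inf\{s\ge t:Y_sY_t\le0\}\wedge T$. By optional stopping,
$$e^{-Y_t}=\mathbb E\Big[\exp\Big(-Y_\tau+\int_t^\tau(\delta_sY_s-U_s)ds\Big)\Bigm|\mathcal G_t\Big].$$
The exponent is at most $|x|$ on $\{Y_t<0\}$ and at least $-|x|$ on $\{Y_t>0\}$. With Jensen's inequality this gives (2).

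By Doob's inequality, $M=\ln\sup_t\mathbb E[e^\Theta\mid\mathcal G_t]$ belongs to $L^{\exp}$. All ratios $Z_s/Z_t$ are bounded by $\Lambda=\exp((2+a)M+\Theta)$.

If $Y'$ is a solution for $x'$, then $Z'/Z$ is a $\mathbb Q^x$-martingale. Hence $Y'-Y$ is a solution for $x'-x$ under $\mathbb Q^x$. Applying (2) to it and using Bayes' formula, we get (3), and therefore uniqueness.

*Step 2: existence.* If $|x|$ is bounded, consider on bounded adapted càdlàg processes the map
$$\Phi(X)_t=-\ln\mathbb E\Big[\exp\Big(-\xi+\int_t^T(\delta_sX_s-U_s)ds\Big)\Bigm|\mathcal G_t\Big].\tag{4}$$
It satisfies $\|\Phi(X)_t-\Phi(X')_t\|_\infty\le\bar\delta\int_t^T\|X_s-X'_s\|_\infty ds$, so it has a fixed point, which is a solution.

For general $x$, the solutions for $x^K$ are uniformly Cauchy in probability, by (3) and Doob's inequality. They are bounded by $M$ and their martingales (1) by $\Lambda$, where $\Theta=|x|$. Their limit is thus a solution.

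*Step 3: optimality.* From (1),
$$d\big(S_t(Y_t+\ln Z_t)\big)=-S_t(U_t+\delta_t\ln Z_t)\,dt.\tag{5}$$
Hence, with $N=Z/Z^{\mathbb Q}$,
$$\Gamma(x,\mathbb Q)-Y_0=-\mathbb E^{\mathbb Q}\Big[\int_0^T\delta_tS_t\ln N_tdt+S_T\ln N_T\Big].$$
This is nonnegative, because $\ln N\le N-1$ and $SN+\int_0^\cdot\delta SN\,dt$ is a $\mathbb Q$-supermartingale starting at $1$. It vanishes for $\mathbb Q=\mathbb Q^x$. $\square$

### 2.2 The Gevrey class

**Definition 3.** For $f\in C^\infty(\mathbb R)$ and $m\ge1$, let
$$\|f\|_m=\sup_{n\ge0}\ \sup_{|\theta|\le m}\frac{m^n|f^{(n)}(\theta)|}{n!^2}.$$
The Beurling–Gevrey class of order two, $\mathcal E$, is the Fréchet space of real functions for which all these seminorms are finite. We write $\mathcal E_0=\{f\in\mathcal E:f(0)=f'(0)=0\}$.

**Lemma 1.**

*(i) $\|fg\|_m\le3\|f\|_m\|g\|_m$.*

*(ii) If $f$ is holomorphic and bounded by $B$ within distance $\varrho$ of $[-m,m]$, then $\|f\|_m\le Be^{m/\varrho}$.*

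*(iii) For $\zeta\in\mathbb C$, $\|e^{\zeta\,\cdot}\|_m\le\exp(m|\mathrm{Re}\,\zeta|+2\sqrt{m|\zeta|})$.*

*(iv) For $k\ge1$, the function $\phi_k(\theta)=e^{-1/(k\theta^2)}1_{\{\theta>0\}}$ satisfies $\|\phi_k\|_m\le e^{5km^2}$. Consequently $\mathcal E$ contains bump functions and cutoff functions.*

*(v) For $y>0$, $\min_{n\ge0}n!/y^n\le2e^{-y/2}$.*

**Proof.** Part (i) follows from Leibniz' rule and $\sum_j\binom nj^{-1}\le3$. Parts (ii) and (iii) follow from $y^n/n!\le e^y$, together with Cauchy's estimate for (ii).

For (iv), one has $\mathrm{Re}\,z^{-2}\ge2/(9\theta^2)$ on $|z-\theta|\le\theta/2$. Cauchy's estimate gives
$$m^n|\phi_k^{(n)}(\theta)|/n!^2\le\exp\big(2m/\theta-2/(9k\theta^2)\big)\le e^{5km^2}.$$
The products $\phi_1(\theta-u)\phi_1(u'-\theta)$ are bumps, and their primitives give cutoffs.

For (v), note that $e^{y/2}=\sum_n2^{-n}y^n/n!\le2\max_ny^n/n!$. $\square$

## 3. Regularity of the Value Function

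We begin with bounded directions. The radius of analyticity does not depend on the base point. Put $r=e^{-8a}/4$.

**Proposition 2.** *Let $x,h_1,\dots,h_k\in\mathcal X$ with $|h_i|\le1$. Then $z\mapsto F(x+\sum z_ih_i)-F(x)$ extends holomorphically to $\{z\in\mathbb C^k:\sum|z_i|<r\}$, where its modulus is at most $1$.*

**Proof.** Replacing $\mathbb P$ by $\mathbb Q^x$, we may take $x=0$. A complex number $A$ with $|A|\le1/2$ satisfies $\mathrm{Re}\,e^A>1/2$ and $|e^A|<2$. Differentiating along a segment, we obtain, for complex random variables $A,A'$ bounded by $1/2$ and the principal logarithm,
$$\big|\ln\mathbb E[e^A\mid\mathcal G_t]-\ln\mathbb E[e^{A'}\mid\mathcal G_t]\big|\le4\|A-A'\|_\infty.$$
Iterate (4) from $X^0=0$ with the complex data $\sum z_ih_i$. By induction,
$$\|X_t^{j+1}-X^j_t\|_\infty\le4r\,\frac{(4\bar\delta(T-t))^j}{j!}.$$
Indeed, these bounds keep $|X^j|\le4re^{4a}\le1$, so the exponent in (4) stays bounded by $r(1+4ae^{4a})\le1/4$.

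Each iterate is a holomorphic function of $z$ with values in the bounded processes, and the iterates converge uniformly. For real $z$ the limit is the solution. $\square$

**Theorem 1.** *Assume A1. Let $x,h\in\mathcal X$, with $h=(U^h,\xi^h)$, and put $v(\theta)=F(x+\theta h)$. Then $v\in\mathcal E$. More precisely, for every $m\ge1$ there is a constant $C$ such that, for $|\theta|\le m$ and $n\ge0$,*
$$|v^{(n)}(\theta)|\le C\,n!\,(8/r)^n\Big(1+\sum_{j\ge1}j^n\,\mathbb P(|h|>j)^{1/6}\Big).\tag{6}$$
*Moreover,*
$$v'(\theta)=\mathbb E^{\mathbb Q^{x+\theta h}}\Big[\int_0^TS_tU^h_tdt+S_T\xi^h\Big].\tag{7}$$

**Proof.** Let $h^j$ be the truncation of $h$ at level $j$. Put $v_j(\theta)=F(x+\theta h^j)$ and $q_j=\mathbb P(|h|>j)$. Apply (3) with $\Theta=|x|+(m+1)|h|$, then the Cauchy–Schwarz inequality. This gives
$$|v-v_j|\le C_0\,q_j^{1/2}\quad\text{on }[-m-1,m+1].$$

Fix $|\theta|\le m$. By Proposition 2, $d_j=v_{j+1}-v_j$ is holomorphic in the disc of centre $\theta$ and radius $r/(4j)$. It is bounded there by $B=2+2C_0$, and by $Bq_j^{1/2}$ on the real diameter.

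In the upper unit half-disc, the harmonic measure of the diameter at $z$ is $1-\frac2\pi\arg\frac{1+z}{1-z}$, which exceeds $1/3$ for $|z|\le1/2$. The two-constants theorem [16], applied in both half-discs, gives $|d_j|\le Bq_j^{1/6}$ on the disc of half the radius. Hence
$$|d_j^{(n)}(\theta)|\le B\,n!\,(8j/r)^nq_j^{1/6}.$$
The series $v=v_1+\sum_jd_j$ can therefore be differentiated term by term. Together with Cauchy's estimate for $v_1$, this proves (6).

For every $\gamma>0$ we have $j^n\le n!\gamma^{-n}e^{\gamma j}$ and $\sum_je^{\gamma j}q_j^{1/6}<\infty$. Taking $\gamma=8m/r$ shows that $\|v\|_m<\infty$.

Finally, the affine function $\theta'\mapsto\Gamma(x+\theta'h,\mathbb Q^{x+\theta h})$ lies above $v$ and touches it at $\theta$. This gives (7). $\square$

**Remark 1.** At time $0$, the formula of [11, Theorem 4] follows without comparability of the plans or a bound on the intensities. Let $x_\epsilon$ be the utilities of the convex combination, with weight $\epsilon$, of two plans. Let $h$ be the pointwise right derivative of $x_\epsilon$ at $0$, and assume $x_0,x_1,h\in\mathcal X$. By concavity, $(x_\epsilon-x_0)/\epsilon$ lies between $x_1-x_0$ and $h$. Then (3) and dominated convergence give $F(x_\epsilon)=F(x_0+\epsilon h)+o(\epsilon)$, and (7) applies.

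**Remark 2.** The function $v$ is real analytic if $|h|$ is bounded, by Proposition 2. It is also real analytic if $\delta=0$, since then $F(x)=-\ln\mathbb E\exp(-\xi-\int_0^TU_tdt)$. The phenomena below thus need both discounting and an unbounded claim.

## 4. The Inverse Problem

### 4.1 Formulation of the problem

**Assumption A2.** The rate $\delta$ is deterministic and strictly positive, and there is a $\mathbb G$-Brownian motion $W$.

The credit risk model of [11, Example 1] with a constant positive rate satisfies this assumption.

**Theorem 2.** *Assume A1 and A2, and let $f:\mathbb R\to\mathbb R$. There exist $\eta,\eta'\in L^{\exp}$ with the same law such that*
$$v_\eta(\theta)-v_{\eta'}(\theta)=f(\theta)\quad\text{for all }\theta\in\mathbb R$$
*if and only if $f\in\mathcal E_0$.*

The condition is necessary by Theorem 1, since $v_\eta(0)=0$ and $v'_\eta(0)=S_T\mathbb E\eta$. For sufficiency we build two portfolios of independent digital claims. The portfolios have the same law and differ in the dates at which their outcomes become known.

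### 4.2 Properties of the value functional

It is convenient to use discounted claims, so we set $\mathcal V(X)=F(0,X/S_T)$. Then $\mathcal V(X+c)=\mathcal V(X)+c$ for constants $c$. For a finite union of intervals $J$, let $\mathcal W_J$ be the $\sigma$-field generated by the increments of $W$ within $J$.

**Lemma 2.** *Assume A2, or A2 with a $\mathbb G$-Poisson process as $W$. All claims below belong to $L^{\exp}$.*

*(i) If $X$ is $\mathcal W_J$-measurable, $X'$ is $\mathcal W_{J'}$-measurable and $J\cap J'=\emptyset$, then $\mathcal V(X+X')=\mathcal V(X)+\mathcal V(X')$.*

*(ii) If $B\in\mathcal G_u$, $X_0=0$ on $B$ and $X_1$ is $\mathcal W_{[u,T]}$-measurable, then $\mathcal V(X_0+1_BX_1)=\mathcal V(X_0+1_B\mathcal V(X_1))$.*

*(iii) If $X$ is $\mathcal W_{[u,u']}$-measurable, then $\mathcal V(X)=-s\ln\mathbb Ee^{-X/s}$ for some $s\in[S_{u'},S_u]$.*

**Proof.** Martingales of the augmented filtration of $\int_0^\cdot1_JdW$ are $\mathbb G$-martingales. By uniqueness, the solution for a $\mathcal W_J$-measurable claim can be computed in that filtration.

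(i) The two martingales (1) belong to independent filtrations, so their product is a martingale. Hence the sum of the two solutions is a solution.

(ii) Put $c=\mathcal V(X_1)$. Let $(Y^1,Z^1)$ correspond to $X_1$, and $(Y,Z)$ to $X_0+c1_B$. On $[0,u]$ we have $Z^1=1$, so $Y^1=c/S$ there by (5). The constant claim $c$ has the solution $c/S$, so (3) gives $Y=c/S$ and $Z=Z_u$ on $[u,T]\times B$.

The process $Y+1_B(Y^1-c/S)$ is adapted, and (1) associates with it the martingale $Z+1_BZ_u(Z^1-1)$. It is therefore the solution for $X_0+1_BX_1$, and it starts at $Y_0$.

(iii) The entropy $H_t=\mathbb E^{\mathbb Q}\ln Z_t^{\mathbb Q}$ is nonnegative and nondecreasing, so the penalty is at least $S_{u'}H_{u'}$. The Gibbs variational formula gives $\mathcal V(X)\ge-S_{u'}\ln\mathbb Ee^{-X/S_{u'}}$.

If $\mathbb Q$ has density proportional to $e^{-X/S_u}$, then $H_u=0$ and the penalty is at most $S_uH_T$. This gives $\mathcal V(X)\le-S_u\ln\mathbb Ee^{-X/S_u}$. We conclude by continuity in $s$. $\square$

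For two dates $0<t_1<t_2<T$ we always write $s_i=S_{t_i}$ and $\rho=s_2/s_1\in(0,1)$. Let the intervals $J$ and $J'$ shrink to $t_1$ and $t_2$. Let $B\in\mathcal W_J$ have probability $\alpha$, let $X_0$ be $\mathcal W_J$-measurable and independent of $B$, and let $X_1$ be $\mathcal W_{J'}$-measurable. Under A2, the number $\alpha$ and the laws of $X_0,X_1\in L^{\exp}$ can be prescribed and kept fixed. Lemma 2 then gives
$$\mathcal V(1_{B^c}X_0+1_BX_1)\longrightarrow-s_1\ln\Big((1-\alpha)\,\mathbb Ee^{-X_0/s_1}+\alpha\big(\mathbb Ee^{-X_1/s_2}\big)^\rho\Big).\tag{8}$$

The fractional power in (8) leads to the following elements of $\mathcal E_0$, defined for real $K\ne0$ and $p\in(0,1)$:
$$k_{K,p}(\theta)=\big(1+p(e^{K\theta}-1)\big)^\rho-1-\rho p\,(e^{K\theta}-1).$$

**Proposition 3.** *Let $\rho\in(0,1)$ and $\gamma\ge1$. Let $\mathcal B$ be the set of finite sums $\sum_jb_jk_{K_j,p_j}$ with real $b_j$ and $\sum_j|b_j|p_jK_j^2e^{\gamma|K_j|}\le1$. Then the closure of $\mathcal B$ is a neighbourhood of $0$ in $\mathcal E_0$.*

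The proof is in Section 6. We now turn these sums into claims. Put $G(y)=e^y-1-y$.

**Proposition 4.** *Assume A2. Let $I,I'\subset(0,T)$ be nonempty open intervals with $I$ to the left of $I'$, and let $\gamma\ge1$. For $b>0$, let $\mathcal R_b\subset\mathcal E_0$ be the set of functions $\theta\mapsto\mathcal V(\theta X)-\mathcal V(\theta X')$, where $X,X'$ are bounded, centred, $\mathcal W_{I\cup I'}$-measurable, equal in law, and satisfy $\ln\mathbb Ee^{\pm\gamma X}\le b$.*

*There is a neighbourhood $\mathcal O$ of $0$ in $\mathcal E_0$ such that the closure of $\mathcal R_b$ contains $b\,\mathcal O$ for every $b>0$.*

**Proof.** Fix $t_1\in I$ and $t_2\in I'$.

*Step 1: one pair of claims.* Take an event $B$ of probability $\alpha$, determined by $W$ on a short interval near $t_1$. Take events $C$ and $D$ of probabilities $p$ and $\alpha p$, determined on short intervals near $t_2$. The one-stage claim $-s_2K1_D$ and the two-stage claim $-s_2K1_{B\cap C}$ have the same law.

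Let the intervals shrink. By Lemma 2(iii) and (8), the value function of the first claim minus that of the second converges pointwise to
$$d_\alpha(\theta)=s_1\ln\big(1+\alpha((1+py)^\rho-1)\big)-s_2\ln(1+\alpha py),\qquad y=e^{K\theta}-1.$$
By Proposition 2 and (2), these differences are holomorphic and locally uniformly bounded on a fixed strip. Vitali's theorem and Lemma 1(ii) show that they converge in $\mathcal E$.

As $\alpha\to0$, $d_\alpha/(\alpha s_1)\to k_{K,p}$ uniformly on each compact subset of $\{|\mathrm{Im}\,\theta|<1/|K|\}$. This convergence also holds in $\mathcal E$.

*Step 2: portfolios.* Let $f=\sum_jb_jk_{K_j,p_j}$ belong to $bs_1\gamma^{-2}\mathcal B$. For large $N$ and each $j$, take $N$ pairs as in Step 1, with parameters $K_j$, $p_j$ and $\alpha_j=|b_j|/(s_1N)$. Use disjoint intervals for all the events.

If $b_j>0$, put the one-stage claims into $X$ and the two-stage claims into $X'$. If $b_j<0$, do the opposite. Then subtract the common mean. The sums $X$ and $X'$ have the same law. By Lemma 2(i) and Step 1, the difference of their value functions tends to $f$ in $\mathcal E$, if first the intervals shrink and then $N\to\infty$.

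An event $D$ of probability $q$ satisfies $\ln\mathbb Ee^{y(1_D-q)}\le qG(y)\le qy^2e^{|y|}$. Hence
$$\ln\mathbb Ee^{\pm\gamma X}\le\gamma^2s_1^{-1}\sum_j|b_j|p_jK_j^2e^{\gamma|K_j|}\le b.$$
By Proposition 3 we can take $\mathcal O=s_1\gamma^{-2}\overline{\mathcal B}$. $\square$

### 4.3 Proof of Theorem 2 and consequences

**Proof of Theorem 2.** We correct the errors successively, as in the proof of the open mapping theorem. Choose pairwise disjoint intervals $I_n,I_n'$, $n\ge1$, with $I_n$ to the left of $I_n'$. Let $\mathcal O_n$ be given by Proposition 4 for $I_n$, $I'_n$ and $\gamma=n$.

Put $f_1=f\in\mathcal E_0$, choose $b_1$ with $f_1\in b_1\mathcal O_1$, and put $b_n=2^{-n}$ for $n\ge2$. Suppose $f_n\in b_n\mathcal O_n$. Proposition 4 provides $X_n,X_n'$ with $\ln\mathbb Ee^{\pm nX_n}\le b_n$ such that
$$f_{n+1}(\theta):=f_n(\theta)-\mathcal V(\theta X_n)+\mathcal V(\theta X_n')$$
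belongs to $b_{n+1}\mathcal O_{n+1}$ and satisfies $\|f_{n+1}\|_n\le2^{-n}$.

The $X_n$ are independent, bounded and centred. For $n\ge\gamma$, Jensen's inequality gives $\ln\mathbb Ee^{\pm\gamma X_n}\le b_n$. The partial sums therefore form a martingale whose exponential moments of each order are bounded. It converges almost surely to some $X$, and its maximal function belongs to $L^{\exp}$. The same holds for $X'=\sum_nX_n'$, which has the law of $X$.

By Lemma 2(i),
$$\mathcal V\Big(\theta\sum_{n\le N}X_n\Big)-\mathcal V\Big(\theta\sum_{n\le N}X'_n\Big)=f(\theta)-f_{N+1}(\theta).$$
Let $N\to\infty$, using (3), and take $\eta=X/S_T$ and $\eta'=X'/S_T$. $\square$

**Corollary 1.** *Assume A1 and A2. All claims below belong to $L^{\exp}$.*

*(i) For every positive sequence $\epsilon_n\to0$ there is $\eta$ such that $|v_\eta^{(n)}(0)|\ge\epsilon_n^n\,n!^2$ for infinitely many $n$. In particular the Taylor series of $v_\eta$ can have radius of convergence zero.*

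*(ii) For every $\eta$, the best partial sum of the Taylor series approximates $v_\eta(1/\beta)$ with error $O(e^{-\gamma\beta})$ as $\beta\to\infty$, for every $\gamma$. Conversely, let $\varepsilon(\beta)$ be a bounded positive function that is $O(e^{-\gamma\beta})$ for every $\gamma$. There are $\eta,\eta'$ with the same law, whose value functions have the same Taylor series at $0$, such that $v_\eta(1/\beta)-v_{\eta'}(1/\beta)\ge\varepsilon(\beta)$ for all $\beta>0$.*

*(iii) Let $O,O'$ be disjoint open subsets of $(0,\infty)$. There are $\eta,\eta'$ with the same law such that the agent with penalty weight $\beta$ strictly prefers $\eta$ for $\beta\in O$, strictly prefers $\eta'$ for $\beta\in O'$, and is indifferent otherwise.*

**Proof.** (i) By Lemma 1(iii), $f(\theta)=2\sum_{n\ge1}\epsilon_n^n(1-\cos n^2\theta)$ belongs to $\mathcal E_0$. For even $n\ge2$ all terms contribute to $f^{(n)}(0)$ with the same sign, so $|f^{(n)}(0)|\ge2\epsilon_n^nn^{2n}$. One of the two claims given by Theorem 2 has the required property.

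(ii) For $\beta\ge1$, the Taylor remainder of order $n$ is at most $\|v_\eta\|_m\,n!/(m\beta)^n$, and Lemma 1(v) gives the first assertion.

For the converse, let $c_k=e^k\sup_{(k-1,k]}\varepsilon$. By Lemma 1(iv), $f=\sum_{k\ge1}c_k\phi_k$ belongs to $\mathcal E_0$, and all its derivatives vanish at $0$. For $\beta\in(k-1,k]$ we have $f(1/\beta)\ge c_ke^{-k}\ge\varepsilon(\beta)$. Apply Theorem 2.

(iii) Write the images of $O$ and $O'$ under $\beta\mapsto1/\beta$ as countable unions of open intervals with compact closures in $(0,\infty)$. Let $\chi_j\in\mathcal E_0$ be a nonnegative bump that is positive exactly on the $j$-th interval. Apply Theorem 2 to $\sum_j\pm2^{-j}\chi_j/(1+\|\chi_j\|_j)$, with the sign $+$ for $O$ and $-$ for $O'$. $\square$

By (ii), no summation method for the expansion in $1/\beta$ has a better worst-case rate than optimal truncation, even if it is also given the law of the claim.

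### 4.4 Claims with a prescribed law

Lighter tails improve (6), but they do not restore analyticity. The next result applies, for example, to Gaussian laws.

**Theorem 3.** *Assume A1 and A2. Let $\mu$ be a law with all exponential moments. Let $\mathcal L_\mu$ be the set of claims of law $\mu$, with the complete metric of convergence in probability.*

*If $\mu$ has bounded support, then $v_\eta$ is real analytic for every $\eta\in\mathcal L_\mu$. Otherwise, the claims for which $v_\eta$ is analytic at $0$ form a meagre subset of $\mathcal L_\mu$.*

**Proof.** The first assertion is in Remark 2. For the second we rescale and work with $\mathcal V$. Let $\mathcal N_M$ be the set of $X\in\mathcal L_\mu$ for which $\theta\mapsto\mathcal V(\theta X)$ extends from $(-1/M,1/M)$ to a holomorphic function bounded by $1$ on $\{|\theta|<1/M\}$. By (3) and Montel's theorem, $\mathcal N_M$ is closed. The union of these sets is the set in the statement. Suppose that some $\mathcal N_M$ has an interior point $X^*$.

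*Step 1: isolating the tail.* Let $A^*=\{|X^*|>b\}$ with $b$ large. Choose $A\in\mathcal W_{[0,T/2]}$ with $\mathbb P(A)=\mathbb P(A^*)>0$. Define a bounded claim $\bar X$ as follows. It vanishes on $A$ and equals $X^*$ outside $A\cup A^*$. On $A^*\setminus A$ it has the distribution that $X^*$ has on $A\setminus A^*$, which is possible because $\mathbb P$ is atomless.

Let $\mu'$ be $\mu$ conditioned on $\{|y|>b\}$, and let $R$ be any $\mathcal W_{[T/2,T]}$-measurable claim of law $\mu'$. Then $X=\bar X+1_AR$ has law $\mu$, and $\mathbb P(X\ne X^*)\le2\mathbb P(A^*)$. We fix $b$ so large that all these $X$ belong to $\mathcal N_M$.

By Lemma 2(ii), $\mathcal V(\theta X)=\Psi(\theta,\mathcal V(\theta R))$, where $\Psi(\theta,y)=\mathcal V(\theta\bar X+y1_A)$. By Proposition 2 and (7), $\Psi$ is holomorphic near the origin and $\partial_y\Psi(0,0)=\mathbb P(A)>0$.

As real $\theta\to0$, $\mathcal V(\theta R)\to0$ uniformly in $R$, by (2). By Schwarz's lemma, the extension of $\mathcal V(\theta X)$ is bounded by $M|\theta|$. The implicit function theorem therefore gives a disc $\Delta$ centred at $0$, independent of $R$, on which $\mathcal V(\theta R)$ has a holomorphic extension bounded by $1$.

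*Step 2: a zero near the origin.* Choose $T/2<t_1<t_2<T$ with $\rho$ irrational. Write $\mu'=\alpha\nu+(1-\alpha)\nu'$ for some $\alpha\in(0,1)$ and probability laws $\nu,\nu'$. Apply (8) to $\theta R$, where $R=1_{B^c}X_0+1_BX_1$ and $X_0,X_1$ have laws $\nu',\nu$.

The Laplace transform of $\nu'$ is entire. So, by Montel's theorem, $L^\rho$ extends from the real axis to a holomorphic function $H$ on $\Delta$, where $L(\theta)=\int e^{-\theta y/s_2}\nu(dy)$. We have $H'/H=\rho L'/L$ on $\Delta$. Logarithmic derivatives have integer residues and $\rho$ is irrational, so $L$ has no zero in $\Delta$.

Now take $\nu=\frac12(\nu_0+\nu_K)$. Here $\nu_0$ is $\mu'$ conditioned on a fixed bounded interval of positive mass, and $\nu_K$ is $\mu'$ conditioned on $[K-1,K+1]$, with $K$ in the support of $\mu'$. This choice is admissible for small $\alpha$. As $|K|\to\infty$,
$$L(s_2z/K)\to(1+e^{-z})/2$$
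locally uniformly. By Hurwitz's theorem $L$ has a zero of modulus $O(1/|K|)$, which is a contradiction. $\square$

## 5. Poisson Case

The proof of Theorem 2 uses events of any probability on arbitrarily short intervals. A Poisson process does not provide them, and we do not know whether Theorem 2 holds in its filtration. The derivative bound of Theorem 1 is nevertheless optimal there.

**Theorem 4.** *Assume A1. Let $\delta$ be deterministic and strictly positive, and let $W$ be a $\mathbb G$-Poisson process of intensity one. For every positive sequence $\epsilon_n\to0$ there is a $W$-measurable claim $\eta\in L^{\exp}$ such that*
$$\sup_{[0,2]}|v_\eta^{(n)}|\ge\epsilon_n^n\,n!^2\quad\text{for infinitely many }n.$$

**Proof.** We may assume $\epsilon_n\ge1/n$. Fix $0<t_1<t_2<T$ and put $\varphi(z)=(1+e^z)^\rho-1$. Let $E_n(f,I)$ be the uniform distance on $I$ from $f$ to the polynomials of degree less than $n$.

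By Bernstein's theorem [15], $E_n(f,[-1,1])^{1/n}\to0$ only if $f$ is the restriction of an entire function. The function $\varphi$ branches at $i\pi$. Hence there is $b\ge1$ such that $E_n(\varphi,[-1,1])\ge e^{-bn}$ for all $n$ in an infinite set $\mathcal S$.

*Step 1: one claim.* For large $n\in\mathcal S$, put $K=2bn$ and $\alpha_n=\epsilon_n^{n/2}$, so that $\alpha_n\le e^{-K}$. Let $B$ and $C$ be the events that $W$ jumps in subintervals of $t_1+(2e^{-K},4e^{-K})$ and $t_2+(2e^{-K},4e^{-K})$. Choose the subintervals so that $\mathbb P(B)=\alpha_n$ and $\mathbb P(C)=e^{-K}$. Different values of $n$ use disjoint intervals.

Put $X_n=-s_2K1_{B\cap C}$ and $\theta=1+z/K$. Since $S$ is Lipschitz, Lemma 2(ii) and (iii) give, uniformly for $z\in[-1,1]$,
$$\mathcal V(-\theta s_2K1_C)=-s_2\ln(1+e^z)+O(Ke^{-K}),$$
$$\mathcal V(\theta X_n)=-\alpha_ns_1\big(\varphi(z)+O(Ke^{-K})\big).$$
Let $I_n=[1-1/K,1+1/K]$ and $e_n=\alpha_ns_1e^{-bn}$. For large $n\in\mathcal S$ we obtain $E_n(\mathcal V(\cdot\,X_n),I_n)\ge e_n/2$.

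*Step 2: a sparse sum.* For every $\gamma$, the numbers $\ln\mathbb Ee^{\gamma|X_n|}\le\alpha_ne^{2b\gamma n}$ are summable. Hence every subsum $X$ of the $X_n$ belongs to $L^{\exp}$. By Lemma 2(i) and (3), its value function is the sum of theirs.

We choose the indices inductively. A fixed finite sum of earlier terms has an analytic value function, so it contributes $O((c/n)^n)$ to $E_n$ on $I_n$, for some constant $c$. This is at most $e_n/8$ for large $n$, because $\alpha_n\ge n^{-n/2}$. By (2), the later indices can be taken so large that their value functions add up to at most $e_n/8$ in modulus on $[0,2]$.

With $\eta=X/S_T$ we thus have $E_n(v_\eta,I_n)\ge e_n/4$ for every chosen $n$. Taylor's formula gives
$$\sup_{I_n}|v_\eta^{(n)}|\ge\tfrac14e_nK^nn!\ge\tfrac14s_1\big(\epsilon_n^{1/2}e^{-b}\big)^nn!^2,$$
which exceeds $\epsilon_n^nn!^2$ for large $n$. $\square$

## 6. Appendix: Proof of Proposition 3

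The set $\mathcal B$ is convex and symmetric. Let $\ell$ be a continuous linear form on $\mathcal E$ with $|\ell|\le1$ on $\mathcal B$, so that
$$|\ell(k_{K,p})|\le pK^2e^{\gamma|K|}.\tag{9}$$
By the Hahn–Banach theorem, it suffices to prove $|\ell(f)|\le C\|f\|_m$ on $\mathcal E_0$, with $C$ and $m$ independent of $\ell$. Below, $C$ depends only on $\rho$ and $\gamma$.

We extend $\ell$ linearly to complex functions. It is bounded by a multiple of one seminorm, so it commutes with integrals that converge absolutely in every seminorm. Put $L(\zeta)=\ell(G(\zeta\,\cdot))$, where $G(y)=e^y-1-y$ as before.

**Step 1: a bound on exponentials.** Let $\sigma=(1+\rho)/2$ and $\mathrm{Re}\,w=\sigma$. With $\mathrm B$ the Beta function, we claim that
$$G(wK\theta)-wG(K\theta)=c(w)\int_0^1k_{K,p}(\theta)\,p^{-w-1}(1-p)^{w-\rho-1}dp,\tag{10}$$
where
$$c(w)=\frac{w(1-w)}{\rho(1-\rho)\,\mathrm B(2-w,w-\rho)}.$$

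As functions of $z=e^{K\theta}$, both sides vanish at $z=1$ with their first derivatives. The second derivative of the left side is $w(w-1)z^{w-2}$. After the substitution $u=p/(1-p)$, that of the right side is
$$c(w)\rho(\rho-1)\int_0^\infty u^{1-w}(1+uz)^{\rho-2}du=c(w)\rho(\rho-1)\,\mathrm B(2-w,w-\rho)\,z^{w-2}.$$
The two agree, which proves (10). Since $k_{K,p}=O(p^2)$ locally uniformly on $\{|\mathrm{Im}\,\theta|<1/|K|\}$, the integral converges in every seminorm by Lemma 1(ii).

Stirling's formula gives $|c(w)|\le Ce^{4|\mathrm{Im}\,w|}$. Also $\int_0^1p^{-\sigma}(1-p)^{\sigma-\rho-1}dp$ is finite, because $\rho<\sigma<1$. From (9) and (10) we get
$$|L(wK)-wL(K)|\le Ce^{4|\mathrm{Im}\,w|}K^2e^{\gamma|K|}.\tag{11}$$

Take $w=\sigma$ and replace $K$ by $\sigma^jK$:
$$|\sigma^{-j-1}L(\sigma^{j+1}K)-\sigma^{-j}L(\sigma^jK)|\le C\sigma^jK^2e^{\gamma|K|}.$$
Since $L(\zeta)=O(|\zeta|^2)$ near $0$, summing over $j\ge0$ gives $|L(K)|\le CK^2e^{\gamma|K|}$. We insert this in (11), with $K=\lambda/\sigma$ and $w=\sigma+i\omega/K$. Writing $R=(\gamma+1)/\sigma$, we obtain
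$$|L(\lambda+i\omega)|\le C\exp\big(R\lambda+4|\omega|/\lambda\big),\qquad\lambda>0,\ \omega\in\mathbb R.\tag{12}$$

**Step 2: Fourier inversion along a parabola.** Let $f\in\mathcal E_0$ have compact support contained in $[u,\infty)$. Let $m\ge1$ be any number such that $[-m,m]$ contains this support. Put $\hat f(\zeta)=\int f(\theta)e^{-\zeta\theta}d\theta$. Integrate by parts $n$ times and apply Lemma 1(v) with $y=\sqrt{m|\omega|}$. This gives
$$|\hat f(\lambda+i\omega)|\le8m\|f\|_m\exp\big(-u\lambda-\sqrt{m|\omega|}\big),\qquad\lambda\ge0.\tag{13}$$

Since $m$ can be arbitrarily large, the contour in the formula $f(\theta)=\frac1{2\pi i}\int_{i\mathbb R}\hat f(\zeta)e^{\zeta\theta}d\zeta$ can be moved to
$$\zeta=\lambda(\omega)+i\omega,\qquad\lambda(\omega)=\lambda_0+\sqrt{1+|\omega|},$$
for any $\lambda_0\ge0$. By (13) and Lemma 1(iii), the new integral converges absolutely in every seminorm. As $f(0)=f'(0)=0$, we may replace $e^{\zeta\theta}$ by $G(\zeta\theta)$.

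We now apply $\ell$. Using (12), (13) and $|\omega|/\lambda(\omega)\le\sqrt{|\omega|}$, we find
$$|\ell(f)|\le Cm\|f\|_m\int_{\mathbb R}\exp\Big((R-u)\lambda(\omega)+(4-\sqrt m)\sqrt{|\omega|}\Big)d\omega.\tag{14}$$

**Step 3: conclusion.** If $u>R$, take $m>16$ and let $\lambda_0\to\infty$ in (14). This gives $\ell(f)=0$. The set $\mathcal B$ is invariant under $\theta\mapsto-\theta$, so $\ell$ also vanishes on functions with compact support in $(-\infty,-R)$.

Fix $\chi\in\mathcal E$ equal to $1$ on $[-R-1,R+1]$ and supported in $[-R-2,R+2]$. The value $\ell(f)$ depends only on the restriction of $f$ to some compact interval. It follows that $\ell(f)=\ell(\chi f)$ for every $f\in\mathcal E_0$.

Apply (14) to $\chi f$, with $u=-R-2$, $\lambda_0=0$ and $m=(2R+7)^2$. The integral is finite, and Lemma 1(i) gives $|\ell(f)|\le C\|f\|_m$. $\square$
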